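\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf Null Controllability of Stochastic Heat Equations with General Filtration: a Criterion for Markov Chains and an Obstruction for the Euler Scheme}
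\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the stochastic heat equation with a bounded adapted potential, a localized control in the drift and an unrestricted control in the diffusion. On the natural filtration of the Brownian motion, this system is known to be null controllable. We show that null controllability fails, for some potential, on every filtration which also carries a Poisson process or a second, orthogonal Brownian motion. If the filtration is generated by the Brownian motion and an independent Markov chain with bounded rates, we bound the worst control cost from both sides by an explicit sum over the paths of the chain. This gives a necessary and sufficient condition for null controllability with all potentials and at all times. Finally, we consider the Euler--Galerkin scheme with symmetric i.i.d.\ increments. It has approximate null controls which are bounded uniformly in the mesh and in the potential if and only if the increments take two values. In particular, Gaussian increments do not give such a bound.
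\end{abstract}

\section{Introduction}

In this paper, we study how the filtration affects the null controllability of the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&dy=(\Delta y+ay+\chi_{D_0}u)\,dt+v\,dW(t) &&\text{in }(0,T]\times D,\\
&y=0&&\text{on }(0,T]\times\partial D,\\
&y(0)=y_0&&\text{in }D,
\end{aligned}
\right.
\end{equation}
and the numerical approximation of its null controls. Here $a$ is a bounded adapted potential, the control $u$ acts on an open set $D_0$ which is not dense in $D$, and the control $v$ acts everywhere. When the filtration is generated by $W$, \citet{TZ09} proved that \eqref{sys} is null controllable at every time, with a cost bound that depends on $a$ only through its supremum. This is the stochastic counterpart of the theorems of \citet{LR95} and \citet{FI96}.

The stochastic transposition method of \citet{LZ13,LZ14} gives a meaning to the adjoint equation on a general filtration. On this basis, \citet{LWWZ21} posed the null controllability problem on such a filtration and expressed the minimal control through the adjoint state. They also proposed the finite transposition method, built on the Gaussian increments of $W$, to solve backward equations numerically. The formula for the control presupposes null controllability, and its numerical use calls for discrete controls that remain bounded. Each requirement meets a difficulty:
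\begin{itemize}
\item On a general filtration, the adjoint state has a martingale part orthogonal to $W$. The diffusion control gives no observation of this part.
\item Time discretization creates such a part even on the natural filtration. For example, $(W(t+\tau)-W(t))^2-\tau$ is a martingale difference orthogonal to the increment of $W$.
\end{itemize}

We show that both are real obstructions. If the filtration carries a Poisson process, or a Brownian motion orthogonal to $W$, then \eqref{sys} is not null controllable for some arbitrarily small potential (Theorem \ref{th-levy}). On the other hand, the martingale representation property is not necessary. For the filtration generated by $W$ and an independent Markov chain with bounded rates, Theorem \ref{th-main} reduces the problem to a scalar optimization over the paths of the chain. Its consequences, each for the worst bounded potential, include the following (Corollary \ref{cor}):
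\begin{itemize}
\item For a finite chain, null controllability holds if and only if no cycle can be reached. If the largest possible number of jumps is $M$, then the logarithm of the cost is of order $(M+1)^2/T$ for small $T$.
\item For a birth process with rates $e^{-\beta_k}$, $0<\beta_1\le\beta_2\le\cdots$, it holds if and only if $\sum_k1/\beta_k<\infty$.
\item For some chains, there is a positive and finite minimal control time.
\end{itemize}
For the Euler--Galerkin scheme with symmetric i.i.d.\ increments, Theorem \ref{th-num} shows that the cost of approximate null controls is bounded uniformly in the mesh and in the potential exactly when the increments take two values.

The closest negative result is due to \citet{HL26}. They showed that a single drift control may fail when the noise term is $cy\,dW$ with a smooth deterministic $c$. Positive results for one control were obtained by \citet{Lu11} for space-independent coefficients, and by \citet{LW26a} for analytic coefficients on the torus. The obstruction of Huang and Liu disappears once the control $v$ is present, whereas ours does not. For two controls, \citet{LW26c} recovered the theorem of Tang and Zhang, under the martingale representation property, by projecting samplewise deterministic controls. Our positive results use their projection idea.

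For deterministic equations, uniform estimates for fully discrete schemes are available \citep[e.g.,][]{BHL11,LW26b}. The fully discrete stochastic case is listed as open by \citet{LPP26}. Our negative results borrow two classical ideas. One is to bound control costs from below by heat kernels \citep{FZ00,Miller04}. The other is to define a potential as a quotient, as in the non-uniqueness examples of Pli\'s and Cohen \citep[see][]{Hor75}.

Some restrictions should be kept in mind. Firstly, the necessary and sufficient condition is proved for Markov chains with bounded rates, not for all filtrations. Secondly, our two bounds involve different constant rescalings of time, so they do not identify the minimal time exactly. Thirdly, the potentials in our lower bounds depend on the history of the chain, not only on its current state. Fourthly, the potentials in the negative part of Theorem \ref{th-num} depend on the time step. That theorem concerns estimates whose constants depend only on a bound for the potential, which is the form given by Carleman estimates.

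The problem and the continuous-time results are stated in Section \ref{sec-main}. In Section \ref{sec-up}, we construct null controls. In Section \ref{sec-adj}, we construct approximate adjoint states which vanish on $D_0$, and in Section \ref{sec-low} we deduce the lower bounds from them. Section \ref{sec-num} treats the numerical scheme.

\section{The control problem and the main results}\label{sec-main}

Let $(\Omega,\cF,\bF,\mathbb P)$, with $\bF=\{\cF_t\}_{t\ge0}$, satisfy the usual conditions, and let $W$ be a one-dimensional $\bF$-Brownian motion. All continuous-time filtrations below are augmented in the usual way. Let $D\subset\mathbb R^d$ be a bounded domain with $C^2$ boundary. Let $D_0\subset D$ be a nonempty open set with $D\setminus\overline{D_0}\ne\emptyset$. We write $\|\cdot\|$ and $\lan\cdot,\cdot\ran$ for the norm and the inner product of $H=L^2(D)$, and $L^2_{\mathbb F}(0,T;H)$ for the space of square integrable progressively measurable processes.

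Fix $R>0$, which may be arbitrarily small. A \emph{potential} is a progressively measurable random field $a$ on $[0,T]\times D$ with $|a|\le R$. For $y_0\in H$ and $u,v\in L^2_{\mathbb F}(0,T;H)$, the system \eqref{sys} has a unique mild solution.

\begin{definition}
The system \eqref{sys} is null controllable at time $T$ if every $y_0\in H$ is steered to $y(T)=0$ a.s.\ by some $u,v\in L^2_{\mathbb F}(0,T;H)$. With $\inf\emptyset=\infty$, its cost and the worst cost are
\[
K(a,T)=\sup_{\|y_0\|=1}\inf\Big\{1+\E\int_0^T\big(\|u\|^2+\|v\|^2\big)dt\;\Big|\;y(T)=0\Big\},\qquad K(T)=\sup_aK(a,T).
\]
\end{definition}

By the closed graph theorem, null controllability is equivalent to $K(a,T)<\infty$. A further term $cy\,dW$ with bounded adapted $c$ can be absorbed into $v$, and so it does not affect null controllability.

We shall use the following two assumptions.

\smallskip
\textbf{(A1)} $X$ is an $\bF$-adapted Markov chain on a countable set, starting at $i_0$. Its jumps from $i$ to $j\ne i$ have constant $\bF$-intensity $q_{ij}$. With $q_{ii}=0$, we have $q_i=\sum_jq_{ij}\le\bar q<\infty$.

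\smallskip
\textbf{(A2)} $X$ and $W$ are independent, and they generate $\bF$.

\smallskip
A \emph{path} of length $|\pi|=m\ge0$ is a sequence $\pi=(i_0,\dots,i_m)$ with $q(\pi)=\prod_{k=1}^mq_{i_{k-1}i_k}>0$. Write $\pi_k=(i_0,\dots,i_k)$. A \emph{schedule of length $\theta$} assigns a number $\delta(\pi)>0$ to each path, in such a way that $\sum_{k=0}^{|\pi|}\delta(\pi_k)\le\theta$ for every $\pi$. Define the nonincreasing function
\begin{equation}\label{V}
V(\theta)=\inf_{\delta}\sum_\pi q(\pi)\exp\Big(\sum_{k=0}^{|\pi|}\frac1{\delta(\pi_k)}\Big)\in(1,\infty],\qquad\theta>0,
\end{equation}
where the infimum runs over the schedules of length $\theta$.

\begin{theorem}\label{th-main}
There is a constant $\cC>0$, depending only on $D,D_0,R$ and $\bar q$, such that the following holds for all $T>0$.
\begin{enumerate}[(i)]
\item Under {\rm(A1)},
\[
K(T)\ge\cC^{-1}e^{-\cC T}\,V(\cC T).
\]
If $V(\cC T)=\infty$, then there is a potential for which \eqref{sys} is not null controllable at time $T$.
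\item Under {\rm(A1)} and {\rm(A2)},
\[
K(T)\le\cC e^{\cC T}\,V(T/\cC).
\]
\end{enumerate}
Consequently, under {\rm(A1)} and {\rm(A2)}, the system \eqref{sys} is null controllable for every potential and at every time if and only if $V(\theta)<\infty$ for all $\theta>0$.
\end{theorem}

Let us call a time $T$ \emph{good} if \eqref{sys} is null controllable at $T$ for every potential.

\begin{corollary}\label{cor}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}[(1)]
\item Suppose that all nonzero rates are at least $\underline q>0$, and let $M=\sup_\pi|\pi|$. If $M=\infty$, then no time is good. If $M<\infty$, then every time is good, and
\[
\cC^{-1}\frac{(M+1)^2}{T}\le\log K(T)\le\cC\,\frac{(M+1)^2}{T},\qquad0<T\le\cC^{-1},
\]
where $\cC$ depends only on $D,D_0,R,\underline q$ and $\bar q$.
\item Let $X$ be the birth process with $i_0=0$ and $q_{k-1,k}=e^{-\beta_k}$, where $0<\beta_1\le\beta_2\le\cdots$. If $\sum_k1/\beta_k<\infty$, then every time is good. Otherwise no time is good.
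\item Let the state space be $\{i_0\}\cup\mathbb N_0$, with nonzero rates $q_{i_0k}=e^{-k^2}$ and $q_{k,k-1}=1$ for $k\ge1$. Then there is $T^*\in(0,\infty)$ such that every $T>T^*$ is good and no $T<T^*$ is good.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{th-levy}
Suppose that there is an $\bF$-Poisson process of positive rate, or an $\bF$-Brownian motion $X$ with $[X,W]=0$. Then no time is good. In particular, if $\bF$ is generated by $W$ and an independent finite dimensional L\'evy process, then a good time exists if and only if that process is deterministic.
\end{theorem}

From now on, $\cC$ denotes a generic constant with the dependence stated in Theorem \ref{th-main}. The constant $\cC_T$ may also depend on $T$.

\section{Construction of null controls}\label{sec-up}

We need the following deterministic result.

\begin{lemma}[\citealp{FZ00}]\label{lem-det}
There is $C_1=C_1(D,D_0,R)>0$ with the following property. Let $\delta>0$, let $a:(0,\delta)\times D\to[-R,R]$ be measurable, and let $y_0\in H$. Then the Dirichlet problem $y_t=\Delta y+ay+\chi_{D_0}u$, $y(0)=y_0$, has a control $u$ of minimal norm with $y(\delta)=0$, and
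\[
\sup_{t\le\delta}\|y(t)\|^2+\int_0^\delta\big(\|y\|^2+\|u\|^2\big)dt\le e^{C_1(\delta+1/\delta)}\|y_0\|^2.
\]
\end{lemma}

The cited paper bounds the cost by $\exp(C(1+1/\delta+\delta R+R^{2/3}))$. The form above follows from the energy estimate and $1\le\delta+1/\delta$. The minimal control depends measurably on $(a,y_0)$, since it is the limit of its Tikhonov regularizations \citep[see][Proposition 2.1]{LW26c}.

\begin{proof}[Proof of Theorem \ref{th-main}(ii)]
Fix a potential $a$, a datum with $\|y_0\|=1$, and a schedule of length $T/C_1$ for which the sum $\Sigma$ in \eqref{V} is finite. Let $0=S_0<S_1<\cdots$ be the jump times of $X$. Let $\pi_k$ be the path formed by its first $k$ jumps, and put $\delta_k=C_1\delta(\pi_k)$. Then $\sum_k\delta_k\le T$.

\medskip
{\bf Step 1.} In this step, we construct a drift control which anticipates $W$ but not $X$. We may take $a$ predictable. By the structure of predictable processes on a point process filtration \citep{Jacod75}, we have $a=a_k$ on $(S_k,S_{k+1}]$. Here $|a_k|\le R$, and $a_k$ is a measurable function of $(t,x)$, of $W|_{[0,T]}$, and of the times and destinations of the first $k$ jumps.

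At time $S_k$, start the control of Lemma \ref{lem-det} for the current state, the potential $a_k$ and the interval $(S_k,S_k+\delta_k)$. If $S_{k+1}<S_k+\delta_k$, abandon this attempt at $S_{k+1}$ and start the next one. Otherwise the state reaches zero, and we switch the control off. This defines $(\tilde y,\tilde u)$ with
\[
\tilde y_t=\Delta\tilde y+\tilde f,\qquad\tilde f=a\tilde y+\chi_{D_0}\tilde u .
\]
All attempts take place in $[0,T]$, where $X$ has finitely many jumps. Hence $\tilde y(T)=0$ a.s.

Let $|\pi|=m$. The probability that $X$ follows $\pi$ and that the first $m$ attempts are abandoned is at most $q(\pi)\prod_{k<m}\delta_k\le q(\pi)e^T$. On this event, Lemma \ref{lem-det}, applied $m+1$ times, bounds the integral of $\|\tilde y\|^2+\|\tilde u\|^2$ over the next attempt by $e^{C_1T}\exp(\sum_{k\le m}1/\delta(\pi_k))$. Therefore
\begin{equation}\label{up1}
\E\int_0^T\big(\|\tilde y\|^2+\|\tilde u\|^2\big)dt\le e^{(C_1+1)T}\Sigma.
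\end{equation}

{\bf Step 2.} In this step, we remove the anticipation, following \citet{LW26c}. Let $y(t),u(t),f(t)$ be the conditional expectations of $\tilde y(t),\tilde u(t),\tilde f(t)$ given $\cF_t$. Then $f=ay+\chi_{D_0}u$ and $y(T)=0$.

The variable $\tilde f(r)$ depends only on $W|_{[0,T]}$ and $X|_{[0,r]}$. By (A2) and the Brownian representation theorem, applied with $X$ frozen,
\[
\tilde f(r)=f(r)+\int_r^T\zeta(r,s)\,dW(s),
\]
where $\zeta$ is jointly measurable and $\zeta(r,s)$ is $\cF_s$-measurable for $s\ge r$. Duhamel's formula and the stochastic Fubini theorem give
\[
y(t)=e^{t\Delta}y_0+\int_0^te^{(t-r)\Delta}f(r)\,dr+\int_0^te^{(t-s)\Delta}v(s)\,dW(s),\qquad v(s)=\int_0^se^{(s-r)\Delta}\zeta(r,s)\,dr.
\]
Thus $y$ solves \eqref{sys}. The Cauchy--Schwarz inequality and It\^o's isometry yield $\E\int_0^T\|v\|^2ds\le T\,\E\int_0^T\|\tilde f\|^2dr$. Together with \eqref{up1}, this proves the assertion.
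\end{proof}

\section{Adjoint states supported in a ball}\label{sec-adj}

After a translation, $D\setminus\overline{D_0}$ contains a closed ball $B=\{|x|\le\rho\}$ with $0<\rho\le1/2$. Write $|g|_2=\max_{|\gamma|\le2}\sup|\partial^\gamma g|$. Then $\|g\|\le|g|_2$ whenever $g$ is supported in $B$. Set
\[
r_m=\rho\Big(1-\frac{0.9^{m+1}}2\Big),\quad B_m=\{|x|\le r_m\}\quad(m\ge-1),\qquad\ell_m=r_m-r_{m-1}=\frac{\rho}{20}\,0.9^m\quad(m\ge0).
\]

\subsection{A deterministic building block}

The next lemma realizes any datum in $B_m$ as the mean of two adjoint states. The price is a large source in the smaller ball $B_{m-1}$ and a small source in the larger ball $B_{m+1}$. What matters is that the exponent gained in the second source is twice the exponent lost in the first.

\begin{lemma}\label{lem-block}
There is $p=p(d,R)>0$ with the following property. Let $m\ge0$, $\mu\ge1$ and $\delta=4\ell_m^2/(7\mu)$. There are functions $f_{-1},f_1$ of $(s,x)$, smooth in $x$, supported in $[\delta/2,\delta]\times B_{m-1}$ and $[0,\delta]\times B_{m+1}$ respectively, such that
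\begin{equation}\label{f}
|f_{-1}(s)|_2^2\le\delta^{-p}e^{\mu},\qquad|f_1(s)|_2^2\le\delta^{-p}e^{-2\mu}.
\end{equation}
Moreover, let $g$ be smooth and supported in $B_m$, with $|g|_2\le1$. Then, for $\kappa=\pm1$, there are functions $z^\kappa,a^\kappa$ on $[0,\infty)\times\mathbb R^d$, supported in $[0,\delta]\times B_{m+1}$, with $z^\kappa$ Lipschitz in $s$, such that
\begin{gather}
(\partial_s+\Delta+a^\kappa)z^\kappa=-\kappa(f_{-1}+f_1),\qquad\tfrac12\big(z^1(0)+z^{-1}(0)\big)=g,\label{blk}\\
|a^\kappa|\le R,\qquad|z^\kappa(s)|_2^2+|\partial_sz^\kappa(s)|_2^2\le\delta^{-p}e^\mu.\label{blk2}
\end{gather}
If $g=0$, then $a^1=0$ and $z^1(0)\ge1$ on $B_m$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_m$. Choose smooth functions $0\le\varphi_\pm\le1$, supported in $B_{m\pm1}$ and equal to $1$ for $|x|\le r_{m\pm1}-\ell/100$, with $|\partial^\gamma\varphi_\pm|\le C_d\ell^{-|\gamma|}$ for $|\gamma|\le4$. Let $\mathsf p_t$ be the heat kernel of $\mathbb R^d$. Define
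\[
\Psi(s)=\int_{\max\{s,\delta/2\}}^\delta\mathsf p_{r-s}*\varphi_-\,dr\quad(0\le s\le\delta),\qquad\Psi(s)=0\quad(s>\delta).
\]
Then $(\partial_s+\Delta)\Psi=-\chi_{[\delta/2,\delta]}(s)\varphi_-$.

Let $x\in B_m$ and $s\le\delta/100$. The set $\{\varphi_-=1\}$ contains a ball of radius $\ell/100$ whose points all lie within distance $1.03\ell$ of $x$. Keep only $r\ge0.99\delta$ in the integral. Since $\ell^2/\delta=7\mu/4\ge1$, we find $c=c(d)>0$ such that
\begin{equation}\label{lower}
\Psi(s,x)\ge c\,\delta\exp\Big(-\frac{(1.03\ell)^2}{4\cdot0.98\,\delta}\Big)\ge c\,\delta e^{-\mu/2}.
\end{equation}
The support of $\nabla\varphi_+$ is at distance at least $1.89\ell$ from $B_{m-1}$, and $(1.89\ell)^2/(4\delta)\ge1.56\mu$. For $t\le\delta$, the mass of $\mathsf p_t$ outside the ball of radius $1.89\ell$ is therefore at most $C_de^{-3\mu/2}$. Putting the derivatives on $\varphi_-$, we get
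\begin{equation}\label{upper}
|\partial^\gamma\Psi|\le C_d\,\delta\,\ell^{-3}e^{-3\mu/2}\quad\text{on the support of }\nabla\varphi_+,\qquad|\gamma|\le3.
\end{equation}

Put $Q=\big(1+(100/\delta+d)/R\big)e^{\mu/2}/(c\delta)$ and $\phi(s)=(1-100s/\delta)^+$. Define
\begin{gather*}
f_{-1}=Q\chi_{[\delta/2,\delta]}\varphi_-,\qquad f_1=-Q\big(2\nabla\varphi_+\cdot\nabla\Psi+\Psi\Delta\varphi_+\big),\\
z^\kappa=\kappa Q\varphi_+\Psi+\phi g,\qquad a^\kappa=-\frac{\phi'g+\phi\Delta g}{z^\kappa}\quad\text{on }[0,\delta/100]\times B_m,
\end{gather*}
and $a^\kappa=0$ elsewhere. On $[0,\delta/100]\times B_m$, \eqref{lower} gives $|z^\kappa|\ge(100/\delta+d)/R$. Hence $|a^\kappa|\le R$, and \eqref{blk} follows by substitution.

Finally, $\delta\le\ell^2\le1/1600$. Thus all constants and all powers of $1/\ell$ are bounded by a power of $1/\delta$. With \eqref{upper}, this gives \eqref{f} and \eqref{blk2}. The assertion for $g=0$ follows from \eqref{lower}.
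\end{proof}

We now introduce weights in which the two sources together are smaller than the datum. Let
\[
A=1260/\ell_0^2,\qquad\psi_m=15\sum_{k=1}^m(7/5)^k\quad(\psi_0=0).
\]
Fix $\lambda_0\ge1$ such that $8e^{\bar q}(21\varrho^2/\ell_0^2)^p\le e^\varrho$ for all $\varrho\ge\lambda_0$. For $\lambda\ge0$, set
\[
\Gamma_\lambda(t,m)=\exp\big\{A(\lambda^2+\lambda_0^2)(2T-t)+(\lambda+\lambda_0)\psi_m\big\}.
\]
By the \emph{block with parameters $(m,\lambda)$} we mean the functions of Lemma \ref{lem-block} with $\mu=12(\lambda+\lambda_0)(7/5)^m$.

\begin{lemma}\label{lem-gain}
The block with parameters $(m,\lambda)$ satisfies, for every $t$,
\begin{equation}\label{gain}
4e^{\bar q}\sum_{\sigma=\pm1}\int_0^\delta|f_\sigma(s)|_2^2\,\Gamma_\lambda\big(t+s,(m+\sigma)^+\big)\,ds\le e^{-2\lambda}\Gamma_\lambda(t,m).
\end{equation}
If $\lambda=0$, then also $|z^\kappa(s)|_2^2\le e^{13\lambda_0+\lambda_0\psi_m}$.
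\end{lemma}

\begin{proof}
Put $\varrho=(\lambda+\lambda_0)(7/5)^m$, so that $\mu=12\varrho$. Since $0.9^{-2}\le7/5$, we have $1/\delta=21\varrho/\ell_m^2\le21\varrho^2/\ell_0^2$. Hence $8e^{\bar q}\delta^{-p}\le e^\varrho$.

Consider the ratio $\Gamma_\lambda(t+s,(m+\sigma)^+)/\Gamma_\lambda(t,m)$ on the support of $f_\sigma$. For $\sigma=1$, it is at most $e^{21\varrho}$. For $\sigma=-1$ and $m\ge1$, it is at most $e^{-15\varrho}$. The last bound also holds for $\sigma=-1$ and $m=0$, because then $s\ge\delta/2$ and
\[
A(\lambda^2+\lambda_0^2)s\ge A\varrho^2\delta/4=15\varrho.
\]
By \eqref{f}, the left side of \eqref{gain} is at most $8e^{\bar q}\delta^{-p}e^{-3\varrho}\Gamma_\lambda(t,m)\le e^{-2\varrho}\Gamma_\lambda(t,m)$, and $\varrho\ge\lambda$. Finally, \eqref{blk2} gives $|z^\kappa|_2^2\le e^{13\varrho}$, and $13(7/5)^m\le13+\psi_m$.
\end{proof}

\subsection{Gluing the blocks along a marked chain}

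A \emph{marked chain} $\Xi$ relative to a filtration $\bH=\{\cH_t\}$ is an adapted chain, starting at $i_0$, whose $k$-th jump carries a mark $(\kappa_k,\sigma_k)\in\{-1,1\}^2$. We require that jumps from $i$ to $j$ with any given mark have $\bH$-intensity $q_{ij}/4$. The jump times of $\Xi$ are denoted by $0=T_0<T_1<\cdots$, and its successive states by $i_0,i_1,\dots$. Put $T'=3T/2$.

\begin{definition}
Consider functions $w_i^\nu(t,m)>0$ and $\lambda_i^\nu(t,m)\ge0$ of $t\in[0,T']$ and $m\in\mathbb N_0$, indexed by the states $i$ and by $\nu\in\mathbb N_0$. Set $w_i^{-1}=0$ and $\bar w_i^\nu=1+\sum_jq_{ij}w_j^{\nu-1}$. These functions are called admissible if they are Borel, are bounded in $(i,t,m)$ for each $\nu$, and satisfy, with $\lambda=\lambda_i^\nu(t,m)$,
\begin{equation}\label{adm}
\bar w_i^\nu(t',m')\,\Gamma_\lambda(t',m')\ge\tfrac12e^{-2\lambda}\,w_i^\nu(t,m)\,\Gamma_\lambda(t,m)\qquad\forall\,t'\in[0,T'],\ m'\in\mathbb N_0.
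\end{equation}
\end{definition}

\begin{proposition}\label{prop-test}
Given admissible functions and $\nu\in\mathbb N_0$, there are bounded random fields $a,z,h$ on $[0,T']\times D$, supported in $B$, which are non-anticipating Borel functionals of $\Xi$ and have the following properties.
\begin{enumerate}[(1)]
\item $|a|\le R$ and $a=0$ before $T_1$. The value $z(0)$ is deterministic, and $\|z(0)\|^2\ge|B_0|$.
\item In the norm $|\cdot|_2$, the processes $z$ and $b=-(\Delta z+az+h)$ are bounded, and $z$ is right continuous and piecewise Lipschitz. The process $z(t)-\int_0^tb\,ds$ is an $\bH$-martingale.
\item $\displaystyle\E\int_0^{T'}\|h\|^2dt\le1/w_{i_0}^\nu(0,0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1.} In this step, we define the processes. Stage $k\le\nu$ occupies the interval $[T_k,T_{k+1})\cap[0,T']$. It starts from an amplitude $\alpha_k\ge0$, an index $m_k$, and a smooth function $g_k$ supported in $B_{m_k}$ with $|g_k|_2\le1$. Initially $\alpha_0=1$, $m_0=0$, $g_0=0$ and $\kappa_0=1$.

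Write $i=i_k$ and $s=t-T_k$. Take the block for $g_k$ with parameters $m_k$ and $\lambda=\lambda_i^{\nu-k}(T_k,m_k)$. During the stage, set
\begin{gather*}
z(t)=\alpha_ke^{q_is}z^{\kappa_k}(s),\qquad a(t)=a^{\kappa_k}(s),\qquad F_\sigma(t)=\kappa_k\alpha_ke^{q_is}f_\sigma(s),\\
h(t)=\sum_{\sigma=\pm1}\frac{F_\sigma(t)}{\bar w_i^{\nu-k}(t,(m_k+\sigma)^+)}.
\end{gather*}
Suppose that the next jump occurs at $t=T_{k+1}\le T'$, leads to $j$, and has $\sigma_{k+1}=\sigma$. Then put $m_{k+1}=(m_k+\sigma)^+$ and
\begin{equation}\label{child}
\alpha_{k+1}g_{k+1}=\frac{2\,w_j^{\nu-k-1}(t,m_{k+1})}{\bar w_i^{\nu-k}(t,m_{k+1})}\,F_\sigma(t).
\end{equation}
Here $\alpha_{k+1}$ is the $|\cdot|_2$-norm of the right side, and $g_{k+1}=0$ if this norm vanishes. The function $g_{k+1}$ has the required support. We have $\alpha_{\nu+1}=0$, and we set $a=z=h=0$ from $T_{\nu+1}$ on.

There are at most $\nu+1$ stages, and their parameters are bounded. So $a,z,h$ are bounded, and (1) follows from Lemma \ref{lem-block}.

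\medskip
{\bf Step 2.} In this step, we prove (2). By \eqref{blk}, during stage $k$,
\[
\partial_tz-q_iz=-\Delta z-az-F_{-1}-F_1.
\]
Also by \eqref{blk}, the average of $z(T_{k+1})$ over $\kappa_{k+1}$ equals \eqref{child}. Write $\bar w_\sigma=\bar w_i^{\nu-k}(t,(m_k+\sigma)^+)$. Averaging over $\sigma_{k+1}$ and summing over $j$, we see that the jumps of $z$ have the compensator density
\[
\sum_\sigma(1-1/\bar w_\sigma)F_\sigma-q_iz.
\]
Its sum with $\partial_tz$ is $-\Delta z-az-h=b$. Both summands are bounded in $|\cdot|_2$, and (2) follows.

\medskip
{\bf Step 3.} In this step, we prove (3). Let $Y_k=\alpha_k^2/w_{i_k}^{\nu-k}(T_k,m_k)$ if $k\le\nu$ and $T_k\le T'$, and let $Y_k=0$ otherwise.

Condition on $\cH_{T_k}$, on the event $T_k\le T'$. No jump occurs before $T_k+s$ with probability $e^{-q_is}$. A jump at $T_k+s$ to $j$ with a given $\sigma$ has density $q_{ij}e^{-q_is}/2$. Moreover $\|h\|^2\le2\sum_\sigma|F_\sigma|_2^2/\bar w_\sigma^2$. With the integrals in $s$ taken over $[0,\min\{\delta,T'-T_k\}]$, we obtain
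\begin{align*}
\E\Big(\int_{T_k}^{T_{k+1}\wedge T'}\|h\|^2dt+Y_{k+1}\;\Big|\;\cH_{T_k}\Big)
&\le\sum_\sigma\int e^{-q_is}|F_\sigma|_2^2\Big(\frac2{\bar w_\sigma^2}+\frac{2(\bar w_\sigma-1)}{\bar w_\sigma^2}\Big)ds\\
&\le2e^{\bar q}\alpha_k^2\sum_\sigma\int\frac{|f_\sigma(s)|_2^2}{\bar w_\sigma}\,ds\le Y_k.
\end{align*}
The last inequality follows from \eqref{adm} and \eqref{gain}. Summing over $k$ gives (3). It also gives
\begin{equation}\label{Yk}
\E Y_k\le1/w_{i_0}^\nu(0,0),\qquad0\le k\le\nu,
\end{equation}
which will be used below.
\end{proof}

\begin{remark}
The martingale part of $z$ has finite variation, so it is orthogonal to $W$. In the terminology of \citet{LZ14}, $z$ is the first component of a transposition solution to the adjoint equation with source $h$, and its correction term is zero. Since $z$ also vanishes on $D_0$, neither control observes it.
\end{remark}

\subsection{Choice of the weights}

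Set $V_i^{-1}=0$. For $\nu\ge0$ and $\theta>0$, define
\begin{equation}\label{rec}
\bar V_i^\nu(\theta)=1+\sum_jq_{ij}V_j^{\nu-1}(\theta),\qquad V_i^\nu(\theta)=\inf_{0<\delta<\theta}e^{1/\delta}\,\bar V_i^\nu(\theta-\delta).
\end{equation}

\begin{proposition}\label{prop-w}
{\rm(i)} We have $V\le2\sup_\nu V_{i_0}^\nu$. The processes of Proposition \ref{prop-test} can be chosen so that
\[
\E\int_0^{T'}\|h\|^2dt\le e^{\cC T}/V_{i_0}^\nu(2AT).
\]
{\rm(ii)} For the Poisson chain $q_{i,i+1}=1$, they can be chosen so that
\[
\E\int_0^{T'}\|h\|^2dt\le2^{-\nu}C_2,\qquad\sup_{t\le T'}\E\|z(t)\|^2\le C_2,
\]
where $C_2=C_2(D,D_0,R,T)$ does not depend on $\nu$.
\end{proposition}

\begin{proof}
{\bf Step 1.} In this step, we compare $V$ with $V_{i_0}^\nu$. Unfold \eqref{rec}, attaining each infimum up to the factor $2^{1/(\nu+1)}$. This gives a schedule of length $\theta$ on the paths with $|\pi|\le\nu$. For it, the corresponding part of the sum in \eqref{V} is at most $2V_{i_0}^\nu(\theta)$.

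Along a subsequence, these schedules converge at every path to a limit with values in $[0,\theta]$. By Fatou's lemma, the full sum for the limit is at most $2\sup_\nu V_{i_0}^\nu(\theta)$. If this bound is finite, then the limit is positive at every path, and hence it is a schedule. Thus $V\le2\sup_\nu V_{i_0}^\nu$.

\medskip
{\bf Step 2.} In this step, we construct the weights for (i). Sums of log-convex functions are log-convex, and infimal convolution preserves convexity. By induction, $\log V_i^\nu$ and $\log\bar V_i^\nu$ are therefore convex. They are also nonnegative and nonincreasing. Taking $\delta=\theta/2$ in \eqref{rec} shows that they are bounded in $i$ for fixed $\nu$ and $\theta$.

For $\lambda\ge0$, put
\[
L_i^\nu(\lambda)=\inf_{\theta>0}\big(\log V_i^\nu(\theta)+\lambda^2\theta\big),\qquad\bar L_i^\nu(\lambda)=\inf_{\theta>0}\big(\log\bar V_i^\nu(\theta)+\lambda^2\theta\big).
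\]
Since $\inf_{\delta>0}(1/\delta+\lambda^2\delta)=2\lambda$, and by convex duality,
\begin{equation}\label{leg}
L_i^\nu(\lambda)=\bar L_i^\nu(\lambda)+2\lambda,\qquad\log V_i^\nu(\theta)=\max_{\lambda\ge0}\big(L_i^\nu(\lambda)-\lambda^2\theta\big).
\end{equation}
Write $\theta=A(2T-t)\ge AT/2$, so that $\Gamma_\lambda(t,m)=\Gamma_0(t,m)e^{\lambda^2\theta+\lambda\psi_m}$. Define
\[
w_i^\nu(t,m)=\max_{\lambda\ge0}\frac{e^{L_i^\nu(\lambda)}}{\Gamma_\lambda(t,m)},
\]
and let $\lambda_i^\nu(t,m)$ be the smallest maximizer.

The function $L_i^\nu$ is upper semicontinuous, and $0\le L_i^\nu(\lambda)\le\log V_i^\nu(AT/4)+\lambda^2AT/4$. Hence the maximum is attained, and $w_i^\nu$ and $\lambda_i^\nu$ are bounded in $(i,t,m)$. Both are monotone in $t$, and hence Borel.

We claim that, for all $\lambda\ge0$ and all $(t,m)$,
\begin{equation}\label{mix}
\bar w_i^\nu(t,m)\,\Gamma_\lambda(t,m)\ge e^{\bar L_i^\nu(\lambda)}.
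\end{equation}
For $\nu=0$ the right side equals $1$, and the claim is clear. Let $\nu\ge1$, $\lambda>0$ and $\psi=\psi_m$. We have $\lambda'\psi\le\lambda'^2\psi/(2\lambda)+\lambda\psi/2$ for all $\lambda'\ge0$. So the second identity in \eqref{leg} gives
\[
\Gamma_0\,w_j^{\nu-1}=\max_{\lambda'\ge0}e^{L_j^{\nu-1}(\lambda')-\lambda'^2\theta-\lambda'\psi}\ge e^{-\lambda\psi/2}\,V_j^{\nu-1}\Big(\theta+\frac\psi{2\lambda}\Big).
\]
Multiply by $q_{ij}$, sum over $j$, and use $\Gamma_0\ge1$. This yields
\[
\Gamma_0\,\bar w_i^\nu\ge e^{-\lambda\psi/2}\,\bar V_i^\nu\Big(\theta+\frac\psi{2\lambda}\Big)\ge e^{\bar L_i^\nu(\lambda)-\lambda^2\theta-\lambda\psi},
\]
which is \eqref{mix}. The case $\lambda=0$ follows by letting $\lambda\downarrow0$, because $\bar L_i^\nu$ is nondecreasing.

At $\lambda=\lambda_i^\nu(t,m)$, we have $w_i^\nu(t,m)\Gamma_\lambda(t,m)=e^{\bar L_i^\nu(\lambda)+2\lambda}$. Thus \eqref{mix}, applied at $(t',m')$, gives \eqref{adm}. Finally, \eqref{leg} shows that $w_{i_0}^\nu(0,0)=e^{-2A\lambda_0^2T}V_{i_0}^\nu(2AT)$. This proves (i).

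\medskip
{\bf Step 3.} In this step, we prove (ii). Take $\lambda_i^\nu=0$ and $w_i^\nu=2^\nu/\Gamma_0$. These functions are admissible, because $\bar w_i^\nu\Gamma_0\ge2^{\nu-1}$. Proposition \ref{prop-test}(3) gives the bound for $h$. By \eqref{Yk},
\[
\E\big(\alpha_k^2e^{\lambda_0\psi_{m_k}};\,T_k\le T'\big)\le2^{-k}\Gamma_0(0,0).
\]
During stage $k$, Lemma \ref{lem-gain} gives $\|z(t)\|^2\le e^{2+13\lambda_0}\alpha_k^2e^{\lambda_0\psi_{m_k}}$. Summing over $k$ gives the bound for $z$.
\end{proof}

\section{Lower bounds for the control cost}\label{sec-low}

The chain $X$ has no marks. We shall extract them from its holding times, at the price of a small shift in time.

Let $X$ be either a chain satisfying (A1), or an $\bF$-Brownian motion with $[X,W]=0$. Let $\bG=\{\cG_t\}$ be its natural filtration. For $0<\eta\le T/2$, a marked chain $\Xi$ relative to $\bH$ is called \emph{$\eta$-close to $\bG$} if, for all $t\ge0$,
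\[
\cG_t\subset\cH_{t+\eta}\qquad\text{and}\qquad\Xi|_{[0,t]}\text{ is }\cG_{t+\eta}\text{-measurable}.
\]
Given $a,z,h$ as in Proposition \ref{prop-test} and a potential $a'$, write
\[
\cE(a')=\E\int_0^T\big\|\big(a'(t)-a(t+\eta)\big)z(t+\eta)-h(t+\eta)\big\|^2dt.
\]
Extend $a$ by zero to negative times. If $\Xi$ is $\eta$-close to $\bG$, then $a(\cdot-\eta)$ is a $\bG$-adapted potential. The law of $(a,z,h)$ does not depend on $\eta$, the process $z$ is bounded, and translations are continuous in $L^2$. Therefore
\begin{equation}\label{limit}
\lim_{\eta\to0}\E z(\eta)=z(0),\qquad\limsup_{\eta\to0}\cE\big(a(\cdot-\eta)\big)\le\E\int_0^{T'}\|h\|^2dt.
\end{equation}

\begin{lemma}\label{lem-dual}
Suppose that $\cG_t\subset\cH_{t+\eta}$ for all $t$. Let $a,z,h$ be bounded $\bH$-adapted fields, supported in $B$, with property {\rm(2)} of Proposition \ref{prop-test}. Then every $\bG$-adapted potential $a'$ with $K(a',T)<\infty$ satisfies
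\[
\|\E z(\eta)\|^2\le\cC e^{\cC T}K(a',T)\,\cE(a').
\]
\end{lemma}

\begin{proof}
We first remove $v$. Every square integrable $\bG$-martingale is a constant plus a stochastic integral against $X$ in the Brownian case, or against the compensated jump measure of $X$ in the case of a chain \citep{Jacod75}. Hence it is an $\bF$-martingale orthogonal to $W$. It follows that $\E(\,\cdot\,|\cG_\infty)$ maps $\cF_t$-measurable variables to $\cG_t$-measurable ones, and that it annihilates square integrable integrals against $W$.

Let $\|y_0\|=1$, and let $(u,v)$ be a null control for the potential $a'$. Apply $\E(\,\cdot\,|\cG_\infty)$ to the mild equation. We obtain $\bG$-adapted processes $\bar y,\bar u$ with
\[
\bar y_t=\Delta\bar y+a'\bar y+\chi_{D_0}\bar u,\qquad\bar y(0)=y_0,\qquad\bar y(T)=0.
\]
The energy estimate gives $\E\int_0^T\|\bar y\|^2dt\le\cC e^{\cC T}\big(1+\E\int_0^T\|u\|^2dt\big)$.

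The process $\bar y$ is continuous and adapted to $\{\cH_{t+\eta}\}$, and hence predictable. Apply the pathwise product rule to $\lan\bar y(t),z(t+\eta)\ran$ and take expectations. The martingale term has mean zero. The term containing $\bar u$ vanishes because $B\cap D_0=\emptyset$. Thus
\[
-\lan y_0,\E z(\eta)\ran=\E\int_0^T\big\lan\bar y(t),\big(a'(t)-a(t+\eta)\big)z(t+\eta)-h(t+\eta)\big\ran\,dt.
\]
Choose $y_0$ parallel to $\E z(\eta)$, apply the Cauchy--Schwarz inequality, and minimize over the controls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(i)]
{\bf Step 1.} In this step, we construct a marked chain $\eta$-close to $\bG$. Let $S_k$ be the jump times of $X$. When $S_k<\infty$, write
\[
S_k-S_{k-1}=2^{-k}\eta\,(N_k+U_k),\qquad N_k\in\mathbb N_0,\quad U_k\in[0,1).
\]
Given the sequence of visited states, the holding times are independent and exponential. So all the variables $N_k,U_k$ are conditionally independent. The distribution function $G_k$ of $U_k$ is continuous and strictly increasing on $[0,1]$, and it is determined by the state which is being left.

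Use the first two binary digits of the uniform variable $G_k(U_k)$ to define $(\kappa_k,\sigma_k)$. The remaining digits form a uniform variable $U_k'$. Let $\Xi$ visit the same states as $X$, with these marks and with the holding times
\[
T_k-T_{k-1}=2^{-k}\eta\,\big(N_k+G_k^{-1}(U_k')\big).
\]
Then $\Xi$ is a marked chain relative to its natural filtration $\bH$. The first $k$ jumps of $X$ and the first $k$ marked jumps of $\Xi$ determine each other, and $|T_k-S_k|<\eta$. Hence $\Xi$ is $\eta$-close to $\bG$.

\medskip
{\bf Step 2.} In this step, we prove the inequality. We may assume that $K(T)<\infty$. Apply Lemma \ref{lem-dual} with $a'=a(\cdot-\eta)$ and the processes of Proposition \ref{prop-w}(i). Letting $\eta\to0$ and using \eqref{limit}, we get
\[
|B_0|\,V_{i_0}^\nu(2AT)\le\cC e^{\cC T}K(T).
\]
It remains to take the supremum over $\nu$.

\medskip
{\bf Step 3.} In this step, we assume that $V(2AT)=\infty$ and find a single potential with infinite cost. In this case $q_{i_0}>0$, so $S_1<\infty$ a.s. Let $\mathcal A_0$ be the set of $\bG$-adapted potentials which vanish before $S_1$. It is complete in the metric of $L^2(\Omega\times(0,T)\times D)$. By Baire's theorem, it suffices to show that $\{a'\in\mathcal A_0\mid K(a',T)>L\}$ has dense interior for every $L>0$.

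Fix $a_0\in\mathcal A_0$ and $r\in\mathbb N$. In Step 1, extract $r$ further digits from $G_1(U_1)$, and let $\bH$ reveal them at time $T_1$. Let $E$ be the event that they all vanish. Then $E\in\cG_{S_1}$, $\mathbb P(E)=2^{-r}$, and $E$ is independent of $\Xi$.

From time $T_1$ on, multiply $z$ and $h$ by $2^r\chi_E$. This preserves property (2) of Proposition \ref{prop-test} and the value $\E z(\eta)$. It multiplies $\E\int_0^{T'}\|h\|^2dt$ by at most $2^r$. We now form $\cE$ with these modified processes, and we set
\[
a'=\chi_E\,a(\cdot-\eta)+\chi_{\Omega\setminus E}\,a_0.
\]
Since $S_1<T_1+\eta$, both terms vanish before $S_1$. Hence $a'\in\mathcal A_0$. Its distance from $a_0$ is at most $2R(2^{-r}T|D|)^{1/2}$.

Outside $E$, the condition $z(t+\eta)\ne0$ forces $t+\eta<T_1$, and hence $t<S_1$. At such times $a'(t)=a(t+\eta)=0$. As in \eqref{limit}, it follows that
\[
\limsup_{\eta\to0}\cE(a')\le2^re^{\cC T}/V_{i_0}^\nu(2AT).
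\]
By Proposition \ref{prop-w}(i), we can choose $\nu$, and then $\eta$, so that $\cC e^{\cC T}L\,\cE(a')<\|\E z(\eta)\|^2$, with the constant of Lemma \ref{lem-dual}. Since $z$ is bounded, $\cE$ is continuous on $\mathcal A_0$. Lemma \ref{lem-dual} then shows that $K(\cdot,T)>L$ in a neighborhood of $a'$. As $r$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the Cauchy--Schwarz inequality, every path satisfies
\begin{equation}\label{cs}
V(\theta)\ge q(\pi)\,e^{(|\pi|+1)^2/\theta}.
\end{equation}

(1) We have $q(\pi)\ge\underline q^{|\pi|}$. If $M=\infty$, then \eqref{cs} gives $V\equiv\infty$. If $M<\infty$, then \eqref{cs} and the constant schedule $\theta/(M+1)$ give
\[
\underline q^Me^{(M+1)^2/\theta}\le V(\theta)\le(1+\bar q)^Me^{(M+1)^2/\theta}.
\]
All the assertions now follow from Theorem \ref{th-main}.

(2) Here a schedule is a sequence $\delta_0,\delta_1,\dots$ with sum at most $\theta$. Suppose that $\sum_k1/\beta_k<\infty$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}2/\beta_k\le\theta/2$. Set $\delta_k=2/\beta_k$ for $k\ge k_0$, and $\delta_k=\theta/(2k_0)$ for $k<k_0$. The terms in \eqref{V} then decay at least geometrically, so $V(\theta)<\infty$.

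Conversely, suppose that $V(\theta)<\infty$ for some $\theta$. Then there are a schedule and a constant $C>0$ such that $\sum_{k=1}^m1/\delta_k\le C+m\beta_m$ for all $m$. The inequality between harmonic and geometric means and Carleman's inequality give
\[
\sum_{m\ge1}\frac1{C+\beta_m}\le\sum_{m\ge1}(\delta_1\cdots\delta_m)^{1/m}\le e\theta.
\]
Hence $\sum_m1/\beta_m<\infty$. Theorem \ref{th-main} now gives both assertions.

(3) The path $(i_0,k,k-1,\dots,0)$ has length $k+1$ and weight $e^{-k^2}$. So \eqref{cs} gives $V(\theta)=\infty$ for $\theta\le1$. Let $1<\theta'<\theta$. Assign $\theta-\theta'$ to the path $(i_0)$, and assign $\theta'/(k+1)$ to each path whose first jump leads to $k$. Then
\[
V(\theta)\le e^{1/(\theta-\theta')}\Big(1+\sum_{k\ge1}(k+1)e^{-k^2+(k+1)^2/\theta'}\Big)<\infty.
\]
Thus small times are not good and large times are good. Every time later than a good time is good, and the assertion follows.
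\end{proof}

\begin{proof}[Proof of Theorem \ref{th-levy}]
An $\bF$-Poisson process satisfies (A1), and $V\equiv\infty$ by \eqref{cs}. So Theorem \ref{th-main}(i) applies.

Let $X$ be a Brownian motion with $[X,W]=0$, and fix $r\in\mathbb N$. The increments of $X$ over the intervals $((l-1)\eta,l\eta]$ are independent and have no atoms. Hence we can realize the marked Poisson chain $\Xi$ so that its jumps and marks in each of these intervals are a Borel function of the corresponding increment. From the first increment we also obtain an event $E$, independent of $\Xi$, with $\mathbb P(E)=2^{-r}$. Put
\[
\cH_t=\sigma\big(E,\Xi|_{[0,t]}\big)\vee\cG_{\eta\lfloor t/\eta\rfloor}.
\]
Then $\Xi$ is a marked chain relative to $\bH$, and it is $\eta$-close to $\bG$.

Take the processes of Proposition \ref{prop-w}(ii), and multiply $z$ and $h$ by $2^r\chi_E$ at all times. Given a $\bG$-adapted potential $a_0$, let $a'(t)=a(t-\eta)$ on $E$ for $t\ge\eta$, and let $a'=a_0$ otherwise. This potential is $\bG$-adapted, and it differs from $a_0$ only on $E$. Moreover $\limsup_{\eta\to0}\cE(a')\le2^{r-\nu}C_2$. The Baire argument of Step 3 above now applies in the space of all $\bG$-adapted potentials.

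Finally, consider an independent L\'evy process. If it has jumps, then its jumps above a suitable size are counted by a Poisson process. If it is continuous and not deterministic, then a centered and normalized component is a Brownian motion orthogonal to $W$. If it is deterministic, then Theorem \ref{th-main}(ii) applies to a chain without jumps.
\end{proof}

\section{Numerical null controls}\label{sec-num}

In this section, we apply the construction of Section \ref{sec-adj} to a fully discrete scheme.

Let $\mathbb S_n\subset H_0^1(D)$ be finite dimensional spaces such that the $H_0^1$-distance from each $\varphi\in H_0^1(D)$ to $\mathbb S_n$ tends to zero. The spans of the first $n$ Dirichlet eigenfunctions are an example. Let $\Pi_n$ and $P_n$ be the $L^2$-projection and the Ritz projection onto $\mathbb S_n$. Define $\Delta_n$ on $\mathbb S_n$ by $\lan\Delta_n\varphi,\varphi'\ran=-\lan\nabla\varphi,\nabla\varphi'\ran$.

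Fix $T$, and put $\tau=T/N$ and $t_k=k\tau$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ symmetric random variables with variance $1$. Consider the scheme
\begin{equation}\label{scheme}
y_{k+1}-y_k=\tau\Delta_ny_{k+1}+\tau\Pi_n\big(a_ky_k+\chi_{D_0}u_k\big)+\sqrt\tau\,v_k\xi_{k+1},\qquad0\le k<N,
\end{equation}
with $y_0\in\mathbb S_n$. Here $|a_k|\le R$, $u_k\in H$ and $v_k\in\mathbb S_n$, and all three are measurable functions of $\xi_1,\dots,\xi_k$. For $\varepsilon>0$, define
\[
K_{N,n}(\varepsilon)=\sup_{(a_k)}\,\sup_{\|y_0\|=1}\inf\Big\{\tau\sum_{k=0}^{N-1}\E\big(\|u_k\|^2+\|v_k\|^2\big)\;\Big|\;\E\|y_N\|^2\le\varepsilon\Big\}.
\]

\begin{theorem}\label{th-num}
Let $N,n\to\infty$, with no relation imposed between them.
\begin{enumerate}[(i)]
\item If $\xi_1=\pm1$ a.s., then there is $\cC_T$ such that $\limsup K_{N,n}(\varepsilon)\le\cC_T$ for every $\varepsilon>0$.
\item For every other symmetric law with variance $1$, there is $\varepsilon_0>0$ such that $K_{N,n}(\varepsilon_0)\to\infty$.
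\end{enumerate}
\end{theorem}

\begin{proof}
Write $J=(I-\tau\Delta_n)^{-1}$, which is a contraction on $\mathbb S_n$. When $v=0$ and $\|y_0\|=1$, we have $\|y_{k+1}\|\le(1+\tau R)\|y_k\|+\tau\|u_k\|$. Using this and testing \eqref{scheme} with $y_{k+1}$, we get the pathwise estimate
\begin{equation}\label{stab}
\max_k\|y_k\|^2+\sum_k\|y_{k+1}-y_k\|^2\le\cC_T\Big(1+\tau\sum_k\|u_k\|^2\Big).
\end{equation}

{\bf Step 1.} In this step, we control the scheme for a deterministic potential. The operator $\Delta^{-1}:H\to H_0^1(D)$ is compact, and $P_n\to I$ strongly in $H_0^1(D)$. Hence $\Delta_n^{-1}\Pi_n=P_n\Delta^{-1}\to\Delta^{-1}$ in $\mathcal L(H)$. Also, $(1+\tau x)^{-j}\to e^{-rx}$ uniformly for $x\ge0$ as $\tau\to0$ and $j\tau\to r>0$. By the functional calculus,
\[
\omega(r)=\sup\big\{\|J^j\Pi_n-e^{r\Delta}\|_{\mathcal L(H)}\;\big|\;j\ge0,\ |j\tau-r|\le\tau\big\}\le2
\]
tends to zero for every $r>0$. Thus it also tends to zero in $L^2(0,T)$.

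Let $\|y_0\|=1$. Let $(y,u)$ be given by Lemma \ref{lem-det} on $(0,T)$ for the potential $a_{\lfloor t/\tau\rfloor}$. Let $\tilde u_k$ be the mean of $u$ over $(t_k,t_{k+1})$, and let $\tilde y$ solve \eqref{scheme} with this control and $v=0$. Comparing the two Duhamel formulas, we find that $e(t)=\|\tilde y_{\lfloor t/\tau\rfloor}-y(t)\|$ satisfies
\[
e(t)\le\omega(t)+\cC_T\big(\|\omega\|_{L^2(0,T)}+\sqrt\tau\big)+R\int_0^te(s)\,ds.
\]
By Gronwall's inequality, $\|\tilde y_N\|=e(T)\to0$, uniformly in the potential and in $y_0$. Put $\tilde f_k=\Pi_n(a_k\tilde y_k+\chi_{D_0}\tilde u_k)$. By \eqref{stab}, we also have $\tau\sum_k(\|\tilde u_k\|^2+\|\tilde f_k\|^2)\le\cC_T$.

\medskip
{\bf Step 2.} In this step, we prove (i). Apply Step 1 to each of the $2^N$ outcomes. Let $\E_k$ be the conditional expectation given $\xi_1,\dots,\xi_k$. Put $y_k=\E_k\tilde y_k$ and $u_k=\E_k\tilde u_k$. These satisfy \eqref{scheme} with its last term replaced by
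\[
(\E_{k+1}-\E_k)(\tilde y_k+\tau\tilde f_k)=\tau\sum_{j\le k}J^{k-j}(\E_{k+1}-\E_k)\tilde f_j.
\]
Since $\xi_{k+1}=\pm1$, this martingale difference equals $\sqrt\tau\,v_k\xi_{k+1}$ for some function $v_k$ of $\xi_1,\dots,\xi_k$. By the orthogonality of martingale differences,
\[
\tau\sum_k\E\|v_k\|^2\le T\tau\sum_j\sum_k\E\|(\E_{k+1}-\E_k)\tilde f_j\|^2\le T\tau\sum_j\E\|\tilde f_j\|^2\le\cC_T.
\]
As $y_N=\tilde y_N$, assertion (i) follows.

\medskip
{\bf Step 3.} In this step, we construct the potentials for (ii). Fix $\nu$ and $\eta\le T/2$. Let the $l$-th group consist of the variables $|\xi_k|$ with $t_k\in((l-1)\eta,l\eta]$. Since $|\xi_1|$ is not constant, the largest atom of the law of a group tends to zero as $N\to\infty$.

Encode each group injectively by a real number. Apply the randomized distribution function transform to it, on an enlarged probability space and independently for different groups. We obtain independent uniform variables $U_l$. The $l$-th group determines $U_l$ up to an error which is at most its largest atom.

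Realize the marked Poisson chain $\Xi$ so that its jumps and marks in $((l-1)\eta,l\eta]$ are a Borel function of $U_l$, the function being independent of $N$. Then $\Xi$ is a marked chain relative to
\[
\cH_t=\sigma\big(\Xi|_{[0,t]}\big)\vee\sigma\big(|\xi_k|:t_k\le\eta\lfloor t/\eta\rfloor\big),
\]
and $|\xi_k|$ is $\cH_{t_k+\eta}$-measurable. Take $a,z,h$ from Proposition \ref{prop-w}(ii), and set
\[
a_k=\E\Big(\frac1\tau\int_{t_k}^{t_{k+1}}a(t-\eta)\,dt\;\Big|\;|\xi_1|,\dots,|\xi_k|\Big).
\]
Then $|a_k|\le R$. For $t\in[t_k,t_{k+1})$, the field $a(t-\eta)$ is a fixed bounded function of those $U_l$ with $l\eta<t$. The corresponding groups are contained in $|\xi_1|,\dots,|\xi_k|$. Approximating this function in $L^2$ by continuous ones, we see that
\begin{equation}\label{ak}
\E\int_0^T\|a_{\lfloor t/\tau\rfloor}-a(t-\eta)\|^2dt\to0\qquad\text{as }N\to\infty.
\end{equation}

{\bf Step 4.} In this step, we prove (ii) with $\varepsilon_0=|B_0|/(2C_2)$. Suppose that $K_{N,n}(\varepsilon_0)<L$ along a sequence with $N,n\to\infty$. By \eqref{limit}, we may take $\eta$ so small that $\E z(\eta)\ne0$. Let $y_0$ be the unit vector in the direction of $\Pi_n\E z(\eta)$. For the potential of Step 3, take controls of cost at most $L$ with $\E\|y_N\|^2\le\varepsilon_0$.

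Let $\bar y_k,\bar u_k$ be the conditional expectations of $y_k,u_k$ given all the $|\xi_j|$. By symmetry, $v_k\xi_{k+1}$ has conditional expectation zero. So $(\bar y,\bar u)$ solves \eqref{scheme} with $v=0$, and neither the cost nor the terminal error has increased. Both $\bar u_k$ and $\bar y_{k+1}$ are functions of $|\xi_1|,\dots,|\xi_k|$. Hence the piecewise linear interpolant $Y$ of $\bar y$ is adapted to $\{\cH_{t+\eta}\}$.

Write $\hat z(t)=z(t+\eta)$, $\hat b(t)=b(t+\eta)$ and $k=\lfloor t/\tau\rfloor$. We have $\lan\Delta_n\varphi,P_n\hat z\ran=\lan\varphi,\Delta\hat z\ran$ for $\varphi\in\mathbb S_n$. The product rule and Proposition \ref{prop-test}(2) therefore give
\begin{align*}
&\E\lan\bar y_N,P_n\hat z(T)\ran-\lan y_0,P_n\E z(\eta)\ran\\
&\qquad=\E\int_0^T\Big(\lan\bar y_{k+1},\Delta\hat z\ran+\lan a_k\bar y_k+\chi_{D_0}\bar u_k,P_n\hat z\ran+\lan Y,P_n\hat b\ran\Big)dt.
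\end{align*}

We pass to the limit along the sequence. By \eqref{stab}, the processes $Y$, $\bar y_k$ and $\bar y_{k+1}$ have norm at most $\cC_T(1+L)^{1/2}$ in $L^2(\Omega\times(0,T);H)$, and their differences tend to zero in that space. So do $P_n\hat z-\hat z$ and $P_n\hat b-\hat b$, because $\hat z$ and $\hat b$ are bounded in $H_0^1(D)$ and their laws do not depend on $N$ or $n$. Using \eqref{ak}, $\chi_{D_0}\hat z=0$ and $b=-(\Delta z+az+h)$, we arrive at
\[
\|\E z(\eta)\|\le(\varepsilon_0C_2)^{1/2}+\cC_T(1+L)^{1/2}\,\cE\big(a(\cdot-\eta)\big)^{1/2}.
\]
Let $\eta\to0$, and then $\nu\to\infty$. By \eqref{limit}, Proposition \ref{prop-test}(1) and Proposition \ref{prop-w}(ii), we get $|B_0|\le\varepsilon_0C_2=|B_0|/2$. This contradiction proves (ii).
\end{proof}

\begin{remark}
For Gaussian increments, the finite transposition spaces $\mathbb H_{N,M}(\mathbb S_n)$ of \citet{LWWZ21} consist of admissible controls for \eqref{scheme}. Hence Theorem \ref{th-num}(ii) remains true when the controls are sought in these spaces, whatever the chaos order $M$. This happens although the continuous system on the natural filtration is null controllable uniformly in the potential.
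\end{remark}

\begin{remark}
In Step 2, the two values of $\xi_{k+1}$ are needed only to write a martingale difference as $\sqrt\tau\,v_k\xi_{k+1}$. Suppose that this term of \eqref{scheme} is replaced by an arbitrary $\mathbb S_n$-valued martingale difference $d_{k+1}$, with cost $\sum_k\E\|d_{k+1}\|^2$. Since the controls of Step 1 depend measurably on the potential, the same proof then gives the uniform bound of Theorem \ref{th-num}(i) for every law of the increments.
\end{remark}

\end{document}
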